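# HOW DEEP NEIGHBOR DIVISION MUST GO: SHARP BOUNDS VIA POWERS OF BOOLEAN MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $l$-div graph neural network sorts the in-neighbors $u$ of a node $v$ according to which of the entries $(A^2)_{uv},\dots,(A^l)_{uv}$ are nonzero, where $A$ is the adjacency matrix. We determine how large $l$ must be before a further increase distinguishes no new pair of graphs with at most $n$ nodes. The answer is $n-O(1)$ on undirected graphs, $(\frac12+o(1))\,n^2\ln\ln n/\ln^2 n$ on strongly connected directed graphs, and $\exp((1+o(1))\sqrt{n\ln n})$ on all directed graphs.

The second answer rests on a theorem about irreducible Boolean matrices of order at most $n$. If an entry of one such matrix and an entry of another agree in all powers up to $(\frac12+o(1))\,n^2\ln\ln n/\ln^2 n$, then they agree in every power. This improves the quadratic bound that follows from Wielandt's theorem, and the constant $\frac12$ is optimal. Our results concern walks, as computed by matrix powers, rather than simple paths. The sharp constants for directed graphs assume aggregation over in-neighbors.

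## 1 INTRODUCTION

Aggregate-combine graph neural networks (AC-GNNs) distinguish no more graphs than color refinement (Xu et al., 2019; Morris et al., 2019), and their first-order classifiers are those of graded modal logic (Barceló et al., 2020). The paper *Enhancement of GNN's Expressive Power via Reconsidering Modal Logic*, cited below as (Div), strengthens them by dividing each neighborhood into classes. The classes are obtained by masking $A$ with the zero patterns of $A^2,\dots,A^l$.

That paper argues that raising $l$ gives more power. It does not say when the gain stops on inputs of a given size. We answer this question with matching upper and lower bounds. Three lines of earlier work bear on it.

(1) *Counting walks.* Walk counts are a familiar refinement tool (Lichter et al., 2019). By the Cayley–Hamilton theorem, linearly many powers of $A$ determine them all. The masks of (Div) discard the counts, so this argument does not apply.

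(2) *Convergence of Boolean powers.* The Boolean powers of a matrix of order $n$ are periodic from exponent $(n-1)^2+1$ onward, and this is sharp (Wielandt, 1950; Schwarz, 1970). Refinements use additional parameters such as the girth (Dulmage & Mendelsohn, 1964; see Merlet et al., 2013). For irreducible matrices, these results show that two different entry sequences already differ within $O(n^2)$ powers. We know of no earlier $o(n^2)$ bound.

(3) *Unary automata.* Cycles of distinct prime lengths give nondeterministic automata whose languages first differ very late (Stockmeyer & Meyer, 1973; Chrobak, 1986). Gasarch et al. combine such cycles with the Frobenius problem to recognize cofinite languages. These automata need not be strongly connected. Our examples use the same prime cycles, but they must also hide the difference from color refinement and from the masks on every other edge.

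Our contributions are as follows.

(1) We determine the last useful level of the $l$-div hierarchy on undirected, strongly connected and arbitrary directed graphs (Theorem 2.1).

(2) We determine, with its leading constant, how late entries of two irreducible Boolean matrices can first differ (Theorem 3.1). Equivalently, we find the worst-case length of a shortest word separating two strongly connected unary automata, each with one initial and one final state.

(3) We show that the lower bounds survive two-way aggregation with smaller constants, while keeping the walk counts makes level $2n-1$ sufficient (Section 5).

## 2 THE HIERARCHY OF NEIGHBOR DIVISION

Graphs are finite and directed, with no loops unless stated otherwise. An undirected graph has both orientations of each edge. A *cycle* is a simple directed cycle, and $\mathbb N$ includes $0$.

**Definition 2.1** (Walk set and type). *The walk set $W_G(u,v)$ is the set of lengths of walks from $u$ to $v$ in $G$. The $l$-type of an edge $(u,v)$ is $W_G(u,v)\cap[2,l]$.*

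The prose of (Div) speaks of paths, but its Lemma 2.1 and Theorem 2.1 compute the classes from $A^t$, and hence from walks. We follow the computation. With simple paths, all levels from $n-1$ onward trivially coincide.

**Definition 2.2** ($l$-div refinement). *Each node starts with its label as its color. In each round, the new color of $v$ consists of its old color and the multiset of pairs ($l$-type of $(u,v)$, old color of $u$) over all edges $(u,v)$. Level $l$ distinguishes $G$ and $H$ if their multisets of colors differ in some round.*

The features of an $l$-div AC-GNN are functions of these colors. Our lower bounds therefore apply to networks of every depth, width and aggregator.

**Definition 2.3** (Division depth). *The division depth of a pair of graphs is the least level that distinguishes them, if there is one. Let $\lambda_{\rm und}(n)$, $\lambda_{\rm sc}(n)$ and $\lambda_{\rm dir}(n)$ be the largest finite division depth among pairs of undirected, strongly connected and arbitrary graphs, respectively, with at most $n$ nodes each.*

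**Theorem 2.1.** *The following hold.*

*(a) $n-6\le\lambda_{\rm und}(n)\le n-1$ for $n\ge7$.*

*(b) $\lambda_{\rm sc}(n)=\left(\frac12+o(1)\right)\dfrac{n^2\ln\ln n}{\ln^2 n}$.*

*(c) $\ln\lambda_{\rm dir}(n)=(1+o(1))\sqrt{n\ln n}$.*

The upper bounds allow arbitrary node labels, and the lower bounds use none. All proofs are in Appendix A.

## 3 FIRST DIFFERENCE OF WALK SETS

**Theorem 3.1.** *Let $G$ and $H$ be strongly connected graphs, loops allowed, each with at most $n$ nodes and at least one edge. If $W_G(u,v)\ne W_H(u',v')$, then these sets differ at some*
$$t\le\left(\tfrac12+o(1)\right)\frac{n^2\ln\ln n}{\ln^2 n},$$
*where the $o(1)$ term depends only on $n$. The constant $\frac12$ cannot be lowered.*

The shape of the bound comes from a competition for nodes. A late first difference forces many disjoint groups of cycles whose lengths are multiples of one large number $\gamma$. Their periods, divided by $\gamma$, must have least common multiple $n^{1-o(1)}$. This uses about $\gamma\sigma$ nodes, where
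$$\sigma=\frac{\ln^2 n}{2\ln\ln n}.$$
Strong connectivity also forces a cycle, of length $z$ say, that is incompatible with $\gamma$. It fills all gaps in the walk set by time about $\gamma z$. We show that this cycle avoids almost all the nodes just counted. The first difference is thus at most about $\gamma(n-\gamma\sigma)\le n^2/(4\sigma)$.

## 4 GRAPHS THAT REQUIRE DEEP DIVISION

Let $q_1<\dots<q_s=q$ be the first $s$ primes, and let $\Lambda$ be their product.

**Definition 4.1.** *For $c,\tau\ge1$, the graph $F(c,\tau)$ has sources $a_0,\dots,a_{q-1}$, sinks $v_0,v_1,v_2$, and nodes $x_{i,j}$ for $1\le i\le s$ and $j\in\mathbb Z_{cq_i}$. Its edges are:*

- *cycle edges $x_{i,j}\to x_{i,j+1}$;*
- *entry edges $a_j\to x_{i,cj}$ for $0\le j<q_i$;*
- *for each $i$ and $j\in\mathbb Z_{q_i}$, an exit edge from $x_{i,cj-1}$, which goes to $v_1$ if $j\equiv\tau\pmod{q_i}$ and to $v_0$ otherwise;*
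- *edges $a_j\to v_2$ for $j\ge1$, and the probe $a_0\to v_0$.*

*For $\rho\ge2$, the strongly connected graph $F_\rho(c,\tau)$ also has a return path $r_1\to\dots\to r_\rho$, an edge from each sink to $r_1$, and an edge from $r_\rho$ to each source.*

**Theorem 4.1.** *Let $1\le\tau<\Lambda$. The pair $F(c,\tau),F(c,\tau+1)$ has division depth exactly $1+c\tau$. If $\tau=\rho$ and $c\mid\rho+1$, so does the pair $F_\rho(c,\tau),F_\rho(c,\tau+1)$. In both cases the walk sets of the probes first differ at $1+c\tau$.*

**Corollary 4.1.** *The least $n$ for which some pair of directed graphs with at most $n$ nodes has division depth exactly $l$ is $(\frac12+o(1))\ln^2 l/\ln\ln l$.*

For comparison, the separating examples proposed in (Div) have $\Theta(l^2)$ nodes.

## 5 VARIANTS OF THE FRAMEWORK

In *two-way* refinement, a node also collects the multiset of types and end colors of its outgoing edges.

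**Proposition 5.1.** *For two-way refinement, the upper bounds in Theorem 2.1(b) and (c) remain valid. The lower bounds hold with $\frac14$ in place of $\frac12$ in (b), and with $1/\sqrt2$ in place of $1$ in (c).*

We do not determine the exact constants for this variant.

**Proposition 5.2.** *Replace the $l$-type by the integer vector $((A^t)_{uv})_{2\le t\le l}$. Then level $2n-1$ distinguishes every pair of graphs with at most $n$ nodes that is distinguished at any Boolean or integer level.*

The superlinear depths in Theorem 2.1 are therefore caused by discarding the counts.

## A PROOFS

### A.1 CLASSICAL TOOLS

**(T1)** (Erdős & Graham, 1972.) If $k$ distinct positive integers, all at most $M$, have greatest common divisor $d$, then every multiple of $d$ above $2M^2/(kd)$ is a nonnegative integer combination of them.

**(T2)** (Landau, 1903.) Let $g(x)$ be the largest least common multiple of positive integers with sum at most $x$. Then $\ln g(x)\sim\sqrt{x\ln x}$. In particular, positive integers with least common multiple at least $n^{1-o(1)}$ have sum at least $(1-o(1))\sigma$.

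**(T3)** The *period* of a strongly connected graph is the gcd of its cycle lengths. Each walk set lies in one residue class modulo the period and contains all large members of that class. In any graph with at most $n$ nodes, let $p$ be the lcm of the periods of the strong components that contain a cycle. Then $t\in W(x,y)\iff t+p\in W(x,y)$ for all $t\ge(n-1)^2+1$ (Schwarz, 1970).

**(T4)** In the notation of Section 4, the prime number theorem gives $\ln\Lambda\sim q$ and $\sum_i q_i\sim q^2/(2\ln q)$.

### A.2 PROOF OF THE UPPER BOUND IN THEOREM 3.1

Put $X=W_G(u,v)$ and $Y=W_H(u',v')$. Let $T$ be their first difference, and assume by symmetry that $T\in X\setminus Y$. Write $\eta=\ln n$. We may assume that $n$ is large and $T\ge n^2/\eta^2$. We must prove $T\le(1+o(1))n^2/(4\sigma)$.

The notation $\tilde O(f)$ means at most $f\eta^C$ in absolute value, for an absolute constant $C$. Put $K=\exp(\sqrt\eta)$. Then $K=n^{o(1)}$, and $K$ exceeds every $\tilde O(1)$ quantity. Two walks or node sets *meet* if they share a node.

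Let $S=W_H(u',u')$, and let $p$ be the period of $H$. Every cycle length of $G$ is a difference of two elements of $X\cap[0,3n]$: walk from $u$ to $v$ via the cycle, with and without a turn around it. The same holds in $H$, both for $Y$ and for $S$. The period of $G$ is therefore the gcd of the differences in $X\cap[0,3n]=Y\cap[0,3n]$, so it equals $p$. In particular, $T$ is congruent modulo $p$ to every element of $Y$.

Call an integer *short* if it is a difference of two elements of $S$ that are $\tilde O(n)$. Elements of $X$ that are $\tilde O(n)$ lie in $Y$. Appending a fixed path from $v'$ to $u'$ shows that a difference of two $\tilde O(n)$ elements of $X\cup Y$ is short. Hence all cycle lengths of both graphs are short.

**Lemma A.1.** *Each of $G$ and $H$ has $\tilde O(1)$ distinct cycle lengths. Any three short integers satisfy a nontrivial integer linear relation with coefficients $\tilde O(1)$.*

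*Proof.* Let $M\ge3n$ and $k=|S\cap[1,M]|$. These $k$ integers have gcd $p$. Take $t\in Y$ with $t<n$. The number $T-t$ is a multiple of $p$, and it is not in $S$ because $S+Y\subseteq Y$. Since $S$ is closed under addition, (T1) gives $T-n\le2M^2/k$. Thus
$$|S\cap[1,M]|\le4M^2/T.$$
All cycle lengths are differences of elements of $S\cap[0,4n]$, which proves the first claim.

Now let $z_i=e_i-e_i'$ for $i=1,2,3$, with $e_i,e_i'\in S\cap[0,M]$ and $3n\le M=\tilde O(n)$. Put $D=\lceil36M^2/T\rceil=\tilde O(1)$. The $(D+1)^3$ sums
$$\sum_i\big(x_ie_i+(D-x_i)e_i'\big),\qquad 0\le x_i\le D,$$
lie in $S\cap[0,3DM]$, which has at most $1+D^3$ elements. Two sums coincide, and their difference is the required relation. □

The next lemma is a Carathéodory-type reduction, of the kind used for Parikh images by Kopczyński & To (2010).

**Lemma A.2.** *Every $t\in X$ has the form $r+xc_1+yc_2$ with $x,y\ge0$, where $r=\tilde O(n)$ is the length of a walk from $u$ to $v$ that meets cycles of lengths $c_1$ and $c_2$, possibly equal. The same holds for $Y$ in $H$.*

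*Proof.* Take a walk of length $t$, and let $C$ be the set of lengths of cycles that it meets. For each $c\in C$, mark one position where the walk meets a cycle of length $c$. Cut the walk at the marks, and delete cycles from each piece until it repeats no node. The remaining walk has length $r_0=\tilde O(n)$ and meets a cycle of every length in $C$. Moreover, $t=r_0+\sum_{c\in C}x_cc$ with $x_c\ge0$.

Choose the lexicographically largest vector $(x_c)$ satisfying this equation. Let $D=\tilde O(1)$ bound the coefficients in Lemma A.1 for cycle lengths. If three entries were at least $D$, adding a relation or its negative would give a larger vector. So at most two entries are at least $D$. Insert the cycles counted by the other entries into the remaining walk. □

Let $\Sigma$ be the set of nonnegative integer combinations of cycle lengths of $H$. By Lemma A.1, some closed walk at $u'$, of length $e=\tilde O(n)$, meets a cycle of every length occurring in $H$. Therefore
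$$Y+ke+\Sigma\subseteq Y\qquad(k\ge1).\tag{1}$$
We also have:
$$\text{for every }\delta\ge1\text{ there is }t\in Y\text{ with }t<n\delta\text{ and }t+e\equiv T\pmod\delta.\tag{2}$$
Indeed, $T-e+p\delta j\in Y$ for large $j$. A shortest walk with this residue repeats no pair (node, length modulo $\delta$).

Call a positive integer *small* if it is at most $6\eta^2$, and *large* if it is at least $n/(3\eta^2)$. Call two cycle lengths of $H$ *parallel* if their gcd is large.

**Lemma A.3.**

*(i) The gcd of any nonempty set of cycle lengths of $H$ is small or large. Each cycle length of $H$ is large, and $p$ is small.*

*(ii) Being parallel is an equivalence relation with at least two classes. Each class has a large gcd.*

*(iii) If a class has gcd $\gamma$ and $z$ is a cycle length of $H$ outside it, then $T\le\operatorname{lcm}(z,\gamma)+\tilde O(n)$.*

*Proof.* (i) Let $d$ be the gcd, and take $t$ from (2) with $\delta=d$. By (1), the multiple $T-t-e$ of $d$ is not in $\Sigma$. So (T1) gives
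$$T\le nd+e+2n^2/d.$$
Since $e<T/3$, the number $d$ is large or small. For a single cycle length, all its nonnegative multiples lie in $\Sigma$, so the last term can be dropped and $d$ is large. For $d=p$ we can take $t<n$, so $p$ is small.

(ii) Two large divisors of a number $b\le n$ have gcd at least $n/(9\eta^4)$, which is not small. Let $b_1,b_2,\dots$ be the lengths parallel to a cycle length $b$. By induction and (i), every $\gcd(b,b_1,\dots,b_j)$ is large. This proves transitivity and the claim about each class. There are at least two classes because $p$ is small.

(iii) The number $\delta=\gcd(z,\gamma)$ is small. Take $t$ from (2), and choose $0\le h<\gamma/\delta$ with $t+e+hz\equiv T\pmod\gamma$. By (1) and (T1), $T-t-e-hz\le2n^2/\gamma=\tilde O(n)$. □

**Lemma A.4.** *Let $c$ be a cycle length of $G$, and suppose that $t_0+\mathbb Nc\subseteq X$ with $t_0=\tilde O(n)$. For every integer $a\in[K,n/K]$, there is a positive integer $\mu=\tilde O(1)$ such that $\mu c\in\Sigma$ and one of the following holds.*

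*(A) $t_0+ac\in Y+\mu e+\Sigma$.*

*(B) Some walk from $u'$ to $v'$ of length $t_0+ac$ meets a cycle of length $b$, where $\mu c=\alpha b$ for a positive integer $\alpha=\tilde O(1)$.*

*Proof.* We have $t_0+ac\le2n^2/K<T$, so $t_0+ac\in Y$. Write
$$t_0+ac=r+xc_1+yc_2$$
by Lemma A.2 in $H$.

Suppose that $c_1$ and $c_2$ are parallel. Then an $\tilde O(1)$ multiple of $c_2$ is a multiple of $c_1$, so $yc_2$ can be absorbed into $r$ and $xc_1$. Now $y=0$, and we replace $c_2$ by a length not parallel to $c_1$. We may thus assume that $c_1,c_2$ are not parallel. The walk of length $r$ meets a cycle of length $c_1$ if $x>0$, and one of length $c_2$ if $y>0$. Since cycle lengths are large, $x,y=\tilde O(n/K)$.

In a nontrivial relation $\xi c_1+\zeta c_2=0$,
$$|\xi|\ge c_2/\gcd(c_1,c_2)\ge n/(18\eta^4).\tag{3}$$
So when Lemma A.1 is applied to $c_1,c_2$ and a third short integer, the third has a nonzero coefficient. Taking a common multiple gives $\mu\ge1$ and
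$$\mu c=\alpha c_1+\beta c_2,\qquad\mu(t_0-r)=\alpha'c_1+\beta'c_2,\qquad\mu e=\alpha''c_1+\beta''c_2,$$
with all coefficients $\tilde O(1)$. Substitution gives
$$(\mu x-a\alpha-\alpha')c_1+(\mu y-a\beta-\beta')c_2=0.$$
Both coefficients are $\tilde O(n/K)$, so they vanish by (3). Since $x,y\ge0$ and $a\ge K>|\alpha'|,|\beta'|$, we get $\alpha,\beta\ge0$. Hence $\mu c\in\Sigma$.

If $\alpha,\beta>0$, then $a\ge K$ gives $x>|\alpha''|$ and $y>|\beta''|$. In this case
$$t_0+ac=r+\mu e+(x-\alpha'')c_1+(y-\beta'')c_2,$$
which is (A). Otherwise exactly one is positive, say $\alpha$. Then $x>0$, and (B) holds with $b=c_1$. □

Every cycle length $c$ of $G$ satisfies the hypothesis of Lemma A.4 for some $t_0\le2n$. So we may fix positive integers $m_c=\tilde O(1)$ with $m_cc\in\Sigma$.

**Lemma A.5.** *There are a cycle length $c$ of $G$, a number $t_0=\tilde O(n)$ and an integer $a^*\ge0$ such that $T=t_0+a^*c$ and $t_0+\mathbb Nc\subseteq X$.*

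*Proof.* Write $T=r+xc_1+yc_2$ by Lemma A.2, so that $r+\mathbb Nc_1+\mathbb Nc_2\subseteq X$. It suffices to arrange that $x$ or $y$ is $\tilde O(1)$. Take a nontrivial relation $\mu e=\alpha c_1+\beta c_2$ with $\mu\ge0$ and coefficients $\tilde O(1)$.

If $\mu=0$, then $|\beta|c_2$ is a positive multiple of $c_1$, and we can reduce $y$ modulo $|\beta|$.

Suppose that $\mu\ge1$, $x\ge|\alpha|$ and $y\ge|\beta|$. Let $x_0$ and $y_0$ be the remainders of $x-\alpha$ and $y-\beta$ modulo $m_{c_1}$ and $m_{c_2}$. Then
$$T\in(r+x_0c_1+y_0c_2)+\mu e+\Sigma.$$
The expression in parentheses lies in $X$ and is $\tilde O(n)$, so it lies in $Y$. By (1), $T\in Y$, a contradiction. Thus $x<|\alpha|$ or $y<|\beta|$. □

Fix these $c,t_0,a^*$, and note that $a^*>n/K$. Consider $a\in[K,n/K]$ with $a\equiv a^*\pmod{m_c}$. Then $(a^*-a)c\in\Sigma$, so alternative (A) would give $T\in Y$. Hence (B) holds for every such $a$.

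Any two lengths $b,b'$ obtained from (B) have a common multiple that is $\tilde O(n)$. Their gcd is therefore not small, so they all lie in one parallel class $P$. Let $\gamma=\gcd P$. By (B), $\gamma$ divides $\mu c$ for some $\mu=\tilde O(1)$. Put $m=\mu m_c$, so that $\gamma\mid mc$. Fix a cycle $Z$ of $H$ with length $z\notin P$.

A *$P$-cycle* is a cycle of $H$ with length in $P$. Let $B_1,B_2,\dots$ be the node sets of the connected components of the union of all $P$-cycles. They play the role of the critical components in max-plus algebra (see Merlet et al., 2013). Let $\gamma p_i$ be the gcd of the lengths of the $P$-cycles in $B_i$. The sets $B_i$ are disjoint and $|B_i|\ge\gamma p_i$, so
$$\sum_ip_i\le n/\gamma\le3\eta^2.\tag{4}$$

**Lemma A.6.**

*(i) Any two nodes of $B_i$ lie on a closed walk whose length is $\tilde O(n)$ and divisible by $\gamma p_i$.*

*(ii) There is $R=\tilde O(n)$ with the following property. If a walk from $u'$ to $v'$ of length $t\le T-R$ meets $B_i$ and $B_j$, where $i=j$ is allowed, then $t\not\equiv T\pmod{\gamma\gcd(p_i,p_j)}$.*

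*Proof.* (i) Join the two nodes by a shortest chain of $P$-cycles in which consecutive cycles meet. Nonconsecutive cycles are disjoint, so the chain has at most $2n/\gamma=\tilde O(1)$ members. Splice together one turn around each.

(ii) Put $d=\gamma\gcd(p_i,p_j)$. Use (i) $\tilde O(1)$ times to extend the walk so that it meets a cycle of every length occurring among the $P$-cycles of $B_i$ and $B_j$. The added length is $\tilde O(n)$ and divisible by $d$. These cycle lengths have gcd $d$, so by (T1) we can add any multiple of $d$ above $2n^2/\gamma$. Thus $t\equiv T\pmod d$ would give $T\in Y$. □

Let $Q=\operatorname{lcm}(1,\dots,\lfloor\eta^{0.2}\rfloor)=n^{o(1)}$. Call $i$ *active* if $B_i$ meets a walk from $u'$ to $v'$ whose length is at most $2n^2/K$ and congruent to $T$ modulo $\gamma Q$.

**Lemma A.7.** *The lcm $J$ of the $p_i$ over active $i$ is at least $n^{1-o(1)}$.*

*Proof.* Suppose that $mQJ\le n/(2K)$. Choose $a\in[K,n/K]$ with $a\equiv a^*\pmod{mQJ}$. The walk from (B) has length at most $2n^2/K$ and congruent to $T$ modulo $\gamma QJ$. It meets some $B_i$. This index is active, so $p_i\mid J$, contrary to Lemma A.6(ii). Hence $J>n/(2KmQ)$. □

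By (T2) and (4), it follows that
$$\gamma\le(1+o(1))\,n/\sigma.\tag{5}$$

**Lemma A.8.** *The lcm of the $p_i$ over active $i$ for which $B_i$ meets $Z$ is $n^{o(1)}$.*

*Proof.* By (4), at most $3\eta^{0.9}$ indices have $p_i>\eta^{1.1}$, and the product of these $p_i$ is $n^{o(1)}$. The numbers $p_i\le\eta^{1.1}$ with no prime factor above $\eta^{0.9}$ have lcm at most $(\eta^{1.1})^{\eta^{0.9}}=n^{o(1)}$.

Every remaining $p_i$ equals $k\pi$, with $\pi>\eta^{0.9}$ prime and $k\le\eta^{0.2}$. Fix $k$. Among the active indices for which $B_i$ meets $Z$, choose one for each prime $\pi$ that occurs with this $k$. Let $N$ be the number chosen. We prove that $N=O(k\ln\eta)$. Summing over $k$ then leaves $O(\eta^{0.4}\ln\eta)$ distinct values, whose product is $n^{o(1)}$.

For each chosen $i$, pick a node $w_i$ of $Z$ in $B_i$, and let $z_i\in[0,z)$ be its position along $Z$. Activity and Lemma A.6(i) give a walk from $u'$ to $v'$ through $w_i$, of length $t_i\le3n^2/K$, with $t_i\equiv T\pmod{\gamma k}$. Let $f_i$ be the length of its part up to $w_i$, and put $\theta_i=f_i-z_i$.

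Let $h_0=\lfloor T/(2n)\rfloor$. By Lemma A.3(iii), the additive order of $z$ modulo $\gamma$ is at least $h_0$. So each of the $N$ sets
$$\{\theta_i+hz:0\le h<h_0\}\subseteq\mathbb Z_{\gamma k}$$
has $h_0$ elements.

Suppose that two of these sets intersect. Then $\theta_i+hz\equiv\theta_j\pmod{\gamma k}$ for some $i\ne j$ and $0\le h<h_0$. If $h=0$, we may assume that $z_i\le z_j$. Follow the $i$-th walk to $w_i$, take $z_j-z_i+hz$ steps along $Z$, and finish along the $j$-th walk. The total length is
$$t_j+\theta_i+hz-\theta_j\equiv T\pmod{\gamma k},$$
and it is at most $6n^2/K+T/2\le T-R$. Since $\gcd(p_i,p_j)=k$, this contradicts Lemma A.6(ii).

The sets are therefore disjoint. By (5), $N\le\gamma k/h_0=O(k\eta^2/\sigma)=O(k\ln\eta)$. □

By Lemmas A.7 and A.8, the numbers $p_i$ for which $B_i$ avoids $Z$ have lcm at least $n^{1-o(1)}$. By (T2), their sum is at least $(1-o(1))\sigma$. Hence $z\le n-(1-o(1))\gamma\sigma$. Lemma A.3(iii) now gives
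$$T\le\gamma\big(n-(1-o(1))\gamma\sigma\big)+\tilde O(n)\le(1+o(1))\frac{n^2}{4\sigma}=\left(\tfrac12+o(1)\right)\frac{n^2\ln\ln n}{\ln^2 n}.$$
This proves the upper bound. Its optimality is shown in A.4. □

### A.3 PROOF OF THEOREM 4.1

Partition the nodes into *classes*: the set of sources, the sets $C_{i,b}=\{x_{i,j}:j\equiv b\pmod c\}$, and singletons for all other nodes. The class sizes do not depend on $\tau$. We prove the following for both constructions.

**(∗)** For each node $y$, the multiset of pairs (class of $x$, $W(x,y)$), over the non-probe edges $(x,y)$, depends only on the class of $y$. In particular, it does not depend on $\tau$.

*Without the return path.* The cycle edges, entry edges and exits to $v_1$ belonging to cycle $i$ all have walk set $1+cq_i\mathbb N$. Edges into $v_2$ have walk set $\{1\}$. The exit from $x_{i,cj-1}$ to $v_0$ has walk set
$$\{1+ch:h\ge0,\ j+h\not\equiv\tau\pmod{q_i}\}.$$
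This depends only on $i$ and $j-\tau$. Over the exits from cycle $i$ to $v_0$, the difference $j-\tau$ takes every nonzero residue once. Each node of $C_{i,0}$ has exactly one entry edge, and $v_1$ has exactly one exit edge from each cycle. This proves (∗).

The walk set of the probe is
$$\{1\}\cup\{1+cj:j\ge1,\ j\not\equiv\tau\pmod\Lambda\}.$$
The sets for $\tau$ and $\tau+1$ first differ at $1+c\tau$.

*With the return path.* Walks between old nodes that avoid $r_1$ are the walks just described. For a new edge, no walk between its ends other than the edge itself can avoid $r_1$. Walks from $x$ to $y$ through $r_1$ have the lengths $W(x,r_1)+W(r_1,y)$. To obtain (∗), it suffices to show that both summands depend only on classes and not on $\tau$.

Merge the sets $C_{i,b}$ over $i$ into one part $C_b$. The set of parts containing an in-neighbor of a node then depends only on that node's part, and not on $\tau$. Induction on length gives the claim for $W(r_1,y)$.

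Next, also merge the three sinks. The analogous statement now holds for out-neighbors, because every source has an edge into $C_0$ and an edge to a sink. This gives the claim for $W(x,r_1)$, and proves (∗).

The lengths of walks from $a_0$ to $v_0$ through $r_1$ are thus the same in both graphs. Such a walk with $k\ge1$ visits to $r_1$ has length at least $1+k(\rho+2)$. Its length is congruent to $1+k$ modulo $c$, because $c\mid\rho+1$ and each source-to-sink segment has length congruent to $1$. A length congruent to $1$ therefore needs $k\ge c$, and so exceeds $1+c\rho$. With $\tau=\rho$, the probe walk sets still first differ at $1+c\tau$.

*Division depth.* For $l\le c\tau$, the two probes have the same $l$-type. By (∗) and induction on rounds, colors depend only on classes and agree in the two graphs. At level $1+c\tau$, the non-probe edges still have the same multiset of types, but the probes differ. The graphs are then distinguished after one round. □

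### A.4 PROOFS OF THEOREM 2.1 AND COROLLARY 4.1

We use one observation for both directed upper bounds:

**(∗∗)** If any two edges of $G\sqcup H$ with equal $l$-types have equal walk sets, then every higher level only renames the types. It distinguishes $G$ and $H$ only if level $l$ does.

**Part (a), lower bound.** Let $k\ge7$ be the largest odd number not exceeding $n$. Compare a $k$-cycle with the disjoint union of a $(k-4)$-cycle and a $4$-cycle, all undirected. Both graphs are $2$-regular. Below level $k-5$, every edge type consists of just the odd lengths in range. At level $k-5$, the edges of the $(k-4)$-cycle acquire an even length, while those of the $k$-cycle do not. The division depth is $k-5\ge n-6$.

**Part (a), upper bound.** For an undirected edge $f$, let $\omega(f)$ be the least length of an odd closed walk through $f$, possibly infinite. Its walk set consists of all odd positive integers and all even integers at least $\omega(f)-1$. Thus its $(n-1)$-type determines whether $\omega(f)\le n$, and gives the value in that case.

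Suppose that $n<\omega(f)<\infty$. A shortest odd closed walk through $f$ splits at a repeated node into an odd closed walk and an even one, of length $2h$ say. By minimality, $f$ lies on the even one. An endpoint of $f$ is within $h-1$ steps of the splitting node. So some edge $f'$ at that endpoint has $\omega(f')\le\omega(f)-2$. Conversely, $\omega(f)\le\omega(f')+2$ whenever $f$ and $f'$ share an endpoint.

For $j>n$, therefore, $\omega(f)\le j$ holds exactly when $\omega(f)\le n$ or some edge $f'$ sharing an endpoint with $f$ has $\omega(f')\le j-2$. By induction on $j$, the value $\omega(f)$ is determined by the $(n-1)$-type of $f$ and the stable level-$(n-1)$ colors of its endpoints in $G\sqcup H$. That stable partition is thus stable at every higher level, so no higher level distinguishes more.

**Part (b).** The upper bound follows from Theorem 3.1 and (∗∗).

For the lower bound, take the least $s$ with $\Lambda>n$. By (T4), $q\sim\ln n$ and $\sum q_i\sim\sigma$. Put $c=\lfloor n/(2\sum q_i)\rfloor$. Let $\rho$ be the largest integer with $c\mid\rho+1$ and $\rho\le n/2-q-3$. Then $\rho\sim n/2$.

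The graphs $F_\rho(c,\rho)$ and $F_\rho(c,\rho+1)$ have $q+c\sum q_i+3+\rho\le n$ nodes. By Theorem 4.1, their division depth is
$$1+c\rho\sim\frac{n^2}{4\sigma}.$$
Their probes first differ at the same length, which also proves that the constant in Theorem 3.1 is optimal.

**Part (c).** For the lower bound, take the largest $s$ with $q+\sum q_i+3\le n$. The pair $F(1,\Lambda-1),F(1,\Lambda)$ has division depth $\Lambda$. By (T4), $\ln\Lambda\sim\sqrt{n\ln n}$.

For the upper bound, let $l=n^2+2g(n)$, and suppose that level $l$ does not distinguish $G$ and $H$. Their multisets of $l$-types then agree. Let $p_G,p_H\le g(n)$ be the numbers given by (T3).

Take an edge inside a strong component of $G$ with period $d$. For $t\ge n^2$, its walk set contains $t$ exactly when $t\equiv1\pmod d$. Choose such a $t$ in $[n^2,n^2+d)$. Some edge of $H$ has the same $l$-type, and its walk set contains both $t$ and $t+p_H\le l$. Hence $d\mid p_H$.

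It follows that $p_G\mid p_H$, and by symmetry $p_G=p_H$. By (T3), edges with equal $l$-types now have equal walk sets. So (∗∗) gives $\lambda_{\rm dir}(n)\le n^2+2g(n)$, and (T2) finishes the proof. □

**Corollary 4.1.** Take the least $s$ with $\Lambda\ge l$. The pair $F(1,l-1),F(1,l)$ has division depth $l$. By (T4), it has $(\frac12+o(1))\ln^2l/\ln\ln l$ nodes per graph. The matching lower bound follows from $l\le n^2+2g(n)$ and (T2). □

### A.5 PROOFS FOR THE VARIANTS

**Proposition 5.1.** The upper bounds use only (∗∗) and the equality of the multisets of edge types, so they are unchanged.

For the lower bounds we use double covers, a standard way to defeat color refinement (Angluin, 1980). Put $q_0=2$, fix $1\le\tau<\Lambda$, and let $\theta\in\{0,1\}$. For each $\varepsilon\in\mathbb Z_2$, take nodes $a^\varepsilon,v^\varepsilon$ and cycles $(x^\varepsilon_{i,j})_{j\in\mathbb Z_{cq_i}}$ for $0\le i\le s$. Add probes $a^\varepsilon\to v^\varepsilon$, entries $a^\varepsilon\to x^\varepsilon_{i,0}$, and exits
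$$x^\varepsilon_{i,cj-1}\to v^{\varepsilon+\chi(i,j)}.$$
Here $\chi(0,j)=\theta$. For $i\ge1$, put $\chi(i,j)=1$ if $j\equiv\tau\pmod{q_i}$, and $\chi(i,j)=0$ otherwise. We compare the graphs with $\theta=0$ and $\theta=1$. Each class consists of the two copies of one node.

An exit has walk set $\{1+ch:h\ge0,\ \chi(i,j+h)=\chi(i,j)\}$, which is independent of $\theta$ and $\varepsilon$. Entries and cycle edges have walk set $1+cq_i\mathbb N$. Hence (∗) holds for both incoming and outgoing edges. The probes have walk set $1+c\mathbb N$ when $\theta=0$. When $\theta=1$, they omit exactly the numbers $1+cj$ with $j\equiv\tau\pmod\Lambda$. As in A.3, the two-way division depth is $1+c\tau$.

Now add one return path $r_1\to\dots\to r_\rho$, entered from both $v^\varepsilon$ and leading to both $a^\varepsilon$. Its nodes form singleton classes. The classes of a node's in-neighbors and out-neighbors depend only on its own class, so the walk lengths through $r_1$ also depend only on classes. If $\tau=\rho$ and $c\mid\rho+1$, the congruence argument of A.3 shows that the depth remains $1+c\tau$.

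There are $4+2c(2+\sum_{i\ge1}q_i)$ nodes outside the return path. With no return path, take $c=1$, $\tau=\Lambda-1$ and $s$ as large as fits. This gives $\ln\Lambda\sim\sqrt{(n\ln n)/2}$. With the return path, take the least $s$ with $\Lambda>n$ and $c=\lfloor n/(4(2+\sum_{i\ge1}q_i))\rfloor$. Take the largest $\rho\le n/2-4$ with $c\mid\rho+1$. The depth is then asymptotic to $n^2/(8\sigma)$. □

**Proposition 5.2.** Let $(u,v)$ and $(u',v')$ be edges of graphs with adjacency matrices $A$ and $A'$, each of order at most $n$. The sequence $(A^t)_{uv}-(A'^t)_{u'v'}$ satisfies a monic linear recurrence of order at most $2n$, given by the product of the characteristic polynomials. It vanishes at $t=0$ and $t=1$. If it also vanishes for $2\le t\le2n-1$, it vanishes identically. The integer type at level $2n-1$ therefore determines every higher integer type and every Boolean type. □
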